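\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\xe}{x_\varepsilon}
\newcommand{\xt}{\tilde{x}}

\title{A Short Proof of the Convergence Rate of Tikhonov Regularization
under $R$-Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of B.~K.~Le's theorem on the rate at which Tikhonov
regularization approaches the least-norm zero of a maximal monotone operator.
The rate is obtained by expanding one square. Under the same hypotheses, this
gives a smaller bound, whose constant is optimal. An application to convex
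minimization is included.
\end{abstract}

\section{Introduction}

We consider the inclusion
\begin{equation}\label{main}
0\in Ax
\end{equation}
for a maximal monotone operator $A$ on a real Hilbert space $H$, and we assume
that its solution set $S$ is nonempty. Tikhonov regularization replaces
(\ref{main}) by the uniquely solvable problem
\begin{equation}\label{regul}
0\in A\xe+\varepsilon\xe,\qquad \varepsilon>0.
\end{equation}
The strong convergence of $\xe$, as $\varepsilon\to0$, to the least-norm element
$\xt$ of $S$ is classical (see, e.g., \cite{BC,Brezis,Browder}). Quantitative
versions based on error bounds have been studied for complementarity problems
\cite{Tseng} and for convex minimization \cite{FT,MFA}. For a general maximal
monotone operator, Le \cite[Theorem~1]{Le} proved that if $A^{-1}$ is truncately
$R$-continuous at zero with modulus function $\rho$, then for small
$\varepsilon$
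\begin{equation}\label{old}
d(\xe,S)\le\rho(\varepsilon a),\qquad
\|\xe-\xt\|\le\rho(\varepsilon a)
+\sqrt{\rho^2(\varepsilon a)+2a\rho(\varepsilon a)},
\end{equation}
where $a=\|\xt\|$. The first estimate has recently been used, with the same
derivation, in the analysis of inexact algorithms \cite{LMT}. The only proof of
the second one that we know in this generality is the original one. It projects
$\xe$ onto $S$ and estimates separately the distances from this projection to
$\xe$ and to $\xt$.

In this note we estimate $\|\xe-\xt\|$ directly, by the inequality
\[
\|\xe-\xt\|^2\le\langle\xt,\,y-\xe\rangle\qquad\text{for all } y\in S.
\]
It takes one line and replaces the second bound in (\ref{old}) by
$\sqrt{a\rho(\varepsilon a)}$. The ingredients are not new. In the classical
convergence argument, which goes back to Browder \cite{Browder}, an inequality of
this kind is used with $y$ a weak cluster point of $(\xe)$. Controlling such a
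linear term by the distance to $S$ is also a familiar device in exact
regularization and bilevel problems (see, e.g., \cite{FT,SY}). Our observation is
that choosing for $y$ the point supplied by $R$-continuity proves Le's rate at
once, and with the best constant.

Section~2 fixes the notation. Section~3 contains the theorem, its proof and an
example in which the bound is attained. Section~4 treats convex minimization, and
Section~5 concludes.

\section{Notations and preliminaries}

We write $\ball$ for the closed unit ball of $H$, $Id$ for the identity, and
$d(x,K):=\inf_{y\in K}\|x-y\|$. An operator $A:H\rightrightarrows H$ is
\emph{monotone} if
\[
\langle u-v,x-y\rangle\ge0\qquad\text{whenever } u\in Ax,\ v\in Ay,
\]
and \emph{maximal monotone} if moreover it has no proper monotone extension. Its
inverse is given by $A^{-1}(u):=\{x: u\in Ax\}$. Clearly $A+\delta Id$ is
monotone when $A$ is monotone and $\delta\ge0$.

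Let $A$ be maximal monotone with $S:=A^{-1}(0)\neq\emptyset$. Two textbook facts
\cite{BC,Brezis} make $\xe$ and $\xt$ well defined. By Minty's theorem,
(\ref{regul}) has exactly one solution $\xe$ for each $\varepsilon>0$. The set $S$
is closed and convex, so it has exactly one element $\xt$ of least norm. We put
$a:=\|\xt\|$. For $y\in S$, the function $t\mapsto\|\xt+t(y-\xt)\|^2$ attains its
minimum over $[0,1]$ at $t=0$. Its derivative there is nonnegative, that is,
\begin{equation}\label{least}
\|\xt\|^2\le\langle\xt,y\rangle\qquad\text{for all } y\in S.
\end{equation}

\begin{definition}[\cite{Le}]
The operator $A^{-1}$ is \emph{truncately $R$-continuous} at $0$, with radius
$\sigma>0$ and modulus function $\rho:\R^+\to\R^+$, if $\rho$ is non-decreasing,
$\lim_{r\to0^+}\rho(r)=\rho(0)=0$, and
\begin{equation}\label{rho}
A^{-1}(u)\cap a\ball\subset S+\rho(\|u\|)\ball
\qquad\text{for all } u\in\sigma\ball.
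\end{equation}
\end{definition}

\section{Main result}

The following statement contains all the assertions of \cite[Theorem~1]{Le}.

\begin{theorem}\label{th1}
Let $A:H\rightrightarrows H$ be maximal monotone with $S\neq\emptyset$, and let
$A^{-1}$ be truncately $R$-continuous at $0$ with radius $\sigma$ and modulus
function $\rho$. Then $\|\xe\|\le a$ for all $\varepsilon>0$, and $\|\xe\|$ is
non-decreasing as $\varepsilon$ decreases. If $\varepsilon a\le\sigma$, then
\begin{equation}\label{new}
d(\xe,S)\le\rho(\varepsilon a)\qquad\text{and}\qquad
\|\xe-\xt\|\le\sqrt{a\rho(\varepsilon a)}.
\end{equation}
In particular, {\rm(\ref{old})} holds and $\xe\to\xt$ strongly as
$\varepsilon\to0$.
\end{theorem}

\begin{proof}
Put $x_0:=\xt$ and let $0\le\delta<\varepsilon$. The graph of the monotone
operator $A+\delta Id$ contains $(x_\delta,0)$ and
$(\xe,(\delta-\varepsilon)\xe)$. Hence
$(\varepsilon-\delta)\langle\xe,x_\delta-\xe\rangle\ge0$, that is,
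\begin{equation}\label{mono}
\|\xe\|^2\le\langle x_\delta,\xe\rangle.
\end{equation}
Thus $\|\xe\|\le\|x_\delta\|$, which proves both assertions about $\|\xe\|$.

Now let $\varepsilon a\le\sigma$. Since
$\xe\in A^{-1}(-\varepsilon\xe)\cap a\ball$ and
$\|\varepsilon\xe\|\le\varepsilon a$, (\ref{rho}) gives a point $y\in S$ with
$\|y-\xe\|\le\rho(\varepsilon a)$. This is the first estimate in (\ref{new}). For
the second, (\ref{least}) and (\ref{mono}) with $\delta=0$ yield
\[
\|\xe-\xt\|^2=\|\xt\|^2+\|\xe\|^2-2\langle\xt,\xe\rangle
\le\langle\xt,\,y-\xe\rangle\le a\rho(\varepsilon a).\qedhere
\]
\end{proof}

\begin{remark}
The assertions about $\|\xe\|$ and $d(\xe,S)$ are obtained essentially as in
\cite{Le}, and the comparison of two parameters in (\ref{mono}) is classical
(cf.~\cite{CP}). The simplification concerns the rate. In \cite{Le} one introduces
the projection $y_\varepsilon$ of $\xe$ onto $S$, bounds
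$\|y_\varepsilon-\xt\|^2$ by $\|y_\varepsilon\|^2-a^2$, estimates
$\|y_\varepsilon\|$ by the triangle inequality, expands the result, and returns to
$\xe$ by a second triangle inequality. The last display above replaces all these
steps. This is possible because it uses (\ref{mono}) itself, and not only its
consequence $\|\xe\|\le a$.
\end{remark}

The next example shows that, for any prescribed $\varepsilon>0$, there is an
operator for which both estimates in (\ref{new}) are equalities. Hence neither
right-hand side can be multiplied by a constant smaller than $1$.

\begin{example}
Fix $\varepsilon>0$ and put $r:=\varepsilon^2/(1+\varepsilon^2)$, so that
$r\le\varepsilon$. In $H=\R^2$ let
\[
K:=[1-r,1]\times[0,+\infty),\qquad A(s,t):=(-t,\,s-1)+N_K(s,t),
\]
where $N_K$ is the normal cone operator of $K$. The operator $A$ is maximal
monotone, as the sum of an everywhere defined Lipschitz monotone map and a maximal
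monotone operator \cite{Brezis}.

Every normal vector to $K$ has a nonpositive second coordinate. Therefore
$u\in A(s,t)$ implies $(s,t)\in K$ and $u_2\le s-1$, whence
\[
0\le 1-s\le\min\{\|u\|,r\}.
\]
Moreover $(t,0)\in N_K(1,t)$ for all $t\ge0$. It follows that
$S=\{1\}\times[0,+\infty)$, $\xt=(1,0)$ and $a=1$, and that (\ref{rho}) holds with
$\rho(\tau)=\min\{\tau,r\}$ and any $\sigma>0$. The point
$(s,t)=(1,\varepsilon)/(1+\varepsilon^2)$ lies in $K$ and satisfies
$(-t,s-1)=-\varepsilon(s,t)$, so it is $\xe$. Consequently
\[
d(\xe,S)=r=\rho(\varepsilon a),\qquad
\|\xe-\xt\|^2=\frac{\varepsilon^4+\varepsilon^2}{(1+\varepsilon^2)^2}
=r=a\rho(\varepsilon a).
\]
\end{example}

\section{Application}

Let $f:H\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and
assume that it attains its minimum $f^*$. The subdifferential $A=\partial f$ is
maximal monotone, $S$ is the set of minimizers of $f$, and $\xe$ is the minimizer
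of $f+\frac{\varepsilon}{2}\|\cdot\|^2$. The point $y$ used above also gives the
estimate on function values of \cite[Theorem~2]{Le} in one line.

\begin{corollary}
If $(\partial f)^{-1}$ is truncately $R$-continuous at $0$ with radius $\sigma$
and modulus function $\rho$, and if $\varepsilon a\le\sigma$, then
\[
f(\xe)-f^*\le\varepsilon a\,\rho(\varepsilon a).
\]
\end{corollary}

\begin{proof}
Take $y\in S$ as in the proof of Theorem~\ref{th1}. Since
$-\varepsilon\xe\in\partial f(\xe)$ and $\|\xe\|\le a$,
\[
f(\xe)-f(y)\le\varepsilon\langle\xe,\,y-\xe\rangle
\le\varepsilon a\,\rho(\varepsilon a).\qedhere
\]
\end{proof}

In the Lipschitz case $\rho(\tau)=c\tau$, the estimates become
\[
d(\xe,S)\le ca\varepsilon,\qquad
\|\xe-\xt\|\le a\sqrt{c\varepsilon},\qquad
f(\xe)-f^*\le ca^2\varepsilon^2.
\]
The middle one improves the bound
$a\big(c\varepsilon+\sqrt{c^2\varepsilon^2+2c\varepsilon}\big)$ of
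\cite[Corollary~1]{Le}.

\section{Conclusion}

The convergence rate of Tikhonov regularization under truncated $R$-continuity
comes from adding two inequalities: $\|\xe\|^2\le\langle\xt,\xe\rangle$, which
expresses the monotonicity of $A$, and $\|\xt\|^2\le\langle\xt,y\rangle$, which
expresses the minimality of $\xt$. This proves Le's theorem under its original
hypotheses, with the attained bound $\sqrt{a\rho(\varepsilon a)}$.

\end{document}
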